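# An 11/12 Bound for Submatrix Selection with Three Orthonormal Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every real $n\times3$ matrix with orthonormal columns has a three-row submatrix whose squared smallest singular value is at least $11/(12n)$. The conjectured value is $1/n$, and the previous bound for general $n$ was asymptotic to $0.697\ldots/n$. The new constant cannot be obtained from the determinant-weighted characteristic polynomial alone, since its smallest zero can be less than $0.911/n$. We reduce the problem to six weighted rows and prove a stability estimate for their fourth moments. It shows that the polynomial fails only near the six diagonals of an icosahedron, where a triple can be selected from the signs of the inner products. The same bound holds for real $n\times k$ matrices with orthonormal columns whose nonzero rows lie on at most $k+3$ lines through the origin.

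## 1 Introduction

Let $n>k\ge1$ and $[n]=\{1,\dots,n\}$. For $U\in\mathbb R^{n\times k}$, denote by $U_J$ the submatrix with rows indexed by $J\subseteq[n]$, and put

$$\Lambda_{n,k}=\min_{U^TU=I_k}\ \max_{|J|=k}\ \sigma_{\min}(U_J)^2 .$$

Passing to the orthogonal complement shows that $\Lambda_{n,k}=\Lambda_{n,n-k}$. The conjecture of Goreinov, Tyrtyshnikov, and Zamarashkin [1] states that $\Lambda_{n,k}\ge1/n$. It was proved for $(n,k)=(4,2)$ by Nesterenko [2] and for $k=2$ by Sengupta and Pautov [3]. Sun [4] gave a weighted form of the two-column theorem. Acevedo, Blekherman, Debus, Lee, and Riener [5] settled all cases with $n\le7$ by certified computation.

For three columns and general $n$, the maximum-volume bound $1/(3n-8)$ and the interlacing bound of Xu [6] were improved by Xiao [7]. Xiao proved that $\Lambda_{n,3}\ge\tau_n$ for $n\ge6$, where $\tau_n$ is the smaller zero of

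$$h_n(z)=(n-2)(n^2+n-4)z^2-(5n^2-11n+4)z+3n-4 .$$

Here $n\tau_n\to(5-\sqrt{13})/2=0.697\ldots$. For six rows, [7] has a larger bound $\alpha_6<3/20$. We prove the following, where $\succeq$ is the positive semidefinite order.

**Theorem 1.1.** *Let $y_1,\dots,y_n\in\mathbb R^3$ and $p_i\ge0$, with $\sum_ip_i\le1$ and $M=\sum_ip_iy_iy_i^T\succ0$. There is a set $J\subseteq[n]$, $|J|=3$, such that*

$$\sum_{j\in J}y_jy_j^T\succeq\frac{11}{12}\,M. \tag{1}$$

*In particular, for every $n\ge4$,*

$$\Lambda_{n,3}=\Lambda_{n,n-3}\ge\frac{11}{12n}. \tag{2}$$

The right-hand side of (2) exceeds $\tau_n$ for all $n\ge6$, and it exceeds $\alpha_6$ for $n=6$. In view of [5], the bound is new for every $n\ge8$.

The bounds in [7] are lower estimates for the smallest zero of a characteristic polynomial averaged with determinant weights. Proposition 3.2 shows that no estimate of that zero can give a constant as large as $0.911$. We use the same polynomial, describe the configurations on which it falls short of $11/12$, and treat them by a second selection rule.

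Several ingredients are known. The reduction to few weighted rows is the Carathéodory argument that Sun [4] used for two columns. The selection lemma is taken from [7] and belongs to the theory of interlacing families [8, 9]. Our normalization of the fourth moment is of Kempf–Ness type [10]. Identity (19) is a weighted form of the computation behind tight spherical designs [11], and the parity of signs in Section 4 is the defining property of two-graphs [12].

Xiao [7, Theorem 1.2] also proved the conjecture for matrices whose rows lie on at most $k+2$ lines through the origin. Theorem 1.1 permits one more line at the cost of the factor $11/12$.

**Theorem 1.2.** *Let $n>k\ge2$, and let $U\in\mathbb R^{n\times k}$ satisfy $U^TU=I_k$. If the nonzero rows of $U$ lie on at most $k+3$ lines through the origin, then $\sigma_{\min}(U_J)^2\ge11/(12n)$ for some $J$ with $|J|=k$.*

We do not reach the conjectured constant $1$ for all matrices with three columns. Proposition 5.1 reaches it when some row has squared length at least $(2n+1)/(3n)$.

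## 2 Moment Inequalities

In Sections 2–4, $t=11/12$, and $y$ is a random vector in $\mathbb R^3$ with finitely many values. Put $M=\mathbb E\,yy^T$ and $T=\mathbb E\,y^{\otimes4}$, and assume $M\succ0$. For independent copies $\tilde y,\tilde y',\tilde y''$ of $M^{-1/2}y$, set

$$Q=\mathbb E|\tilde y|^4,\qquad B=\tfrac12\,\mathbb E|\tilde y\times\tilde y'|^4,\qquad C=\tfrac16\,\mathbb E\det(\tilde y,\tilde y',\tilde y'')^4,$$

$$F=C-tB+t^2Q-t^3 .$$

These numbers do not change under an invertible linear transformation of $y$. Decimal constants in inequalities are rounded in the safe direction.

For a symmetric matrix $X$, write $|X|$ for its Frobenius norm and $X_0$ for its traceless part. For a symmetric tensor $S$ of order four, write $\|S\|$ for its Euclidean norm and

$$S(X,Z)=\sum S_{ijkl}X_{ij}Z_{kl}.$$

Its partial trace $R_S$ is defined by $\operatorname{tr}(R_SX)=S(I,X)$, and $V_S=(R_S)_0$. We call $S$ *harmonic* if $R_S=0$. A harmonic tensor $W$ acts as a symmetric operator on the five-dimensional space of traceless symmetric matrices, with $\operatorname{tr}W=0$ and $\operatorname{tr}W^2=\|W\|^2$.

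Let $G_{X,Z}$ be the symmetrization of $X\otimes Z$, and let $G_X=G_{X,X}$. Thus

$$G_M(X,Z)=\tfrac13\bigl(\operatorname{tr}(MX)\operatorname{tr}(MZ)+2\operatorname{tr}(MXMZ)\bigr).$$

Every $S$ has an orthogonal decomposition $S=\frac15S(I,I)G_I+\frac67G_{I,V_S}+W_S$ with $W_S$ harmonic, and

$$\|S\|^2=\tfrac15S(I,I)^2+\tfrac67|V_S|^2+\|W_S\|^2. \tag{3}$$

We use the seminorm given by $\|S\|_*^2=\frac{16}{35}|V_S|^2+\|W_S\|^2$. It is at most $\|S\|$.

If $X$ is traceless, then $|(X^2)_0|=|X|^2/\sqrt6$, $V_{G_{I,X}}=\frac76X$, and $V_{G_X}=\frac23(X^2)_0$. Also $\|G_X\|^2=\frac23|X|^4$, so (3) gives $\|W_{G_X}\|^2=\frac{18}{35}|X|^4$. Hence, for traceless $X$ and harmonic $W$,

$$\|G_{I,X}\|_*\le0.789|X|,\qquad \|G_X\|_*\le0.741|X|^2,\qquad |W(X,X)|\le0.7172\,\|W\|\,|X|^2. \tag{4}$$

Contraction with four alternating tensors defines a cubic form $\mathcal C$ such that

$$\mathcal C\Bigl(\sum_ic_iy_i^{\otimes4}\Bigr)=\tfrac16\sum_{i,j,l}c_ic_jc_l\det(y_i,y_j,y_l)^4 .$$

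**Lemma 2.1.** *For every symmetric tensor $S$ of order four and every real $s$,*

$$\mathcal C(S+sG_I)=\mathcal C(S)+\tfrac s2\bigl(S(I,I)^2-2|R_S|^2+\|S\|^2\bigr)+\tfrac43s^2S(I,I)+\tfrac{20}9s^3. \tag{5}$$

*If $W$ is harmonic, then $\mathcal C(W)=\frac23\operatorname{tr}W^3$ and $|\operatorname{tr}W^3|\le\|W\|^3/\sqrt{30}$.*

*Proof.* Fourth powers span the symmetric tensors, and $3G_I$ is the fourth moment of a standard Gaussian vector. For independent Gaussian vectors $g,g',g''$ and fixed $z,z'$,

$$\mathbb E\det(z,z',g)^4=3|z\times z'|^4,\qquad \mathbb E\det(z,g,g')^4=24|z|^4,\qquad \mathbb E\det(g,g',g'')^4=360 .$$

This gives (5).

Write $W=\sum_ic_iy_i^{\otimes4}$, and expand $\det(y_i,y_j,y_l)^4$ as the square of a Gram determinant. Every term containing a squared length sums to zero because $R_W=0$. The remaining term is $4(y_i^Ty_j)^2(y_j^Ty_l)^2(y_l^Ty_i)^2$. Therefore $\mathcal C(W)=\frac23\operatorname{tr}W^3$.

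For the inequality, let $W^\#$ be the harmonic tensor with $\langle W^\#,W'\rangle=\operatorname{tr}(W^2W')$ for all harmonic $W'$. Put $\Gamma_{ij}=\sum_{k,l,m}W_{iklm}W_{jklm}$. The functions

$$\Phi(W)=\tfrac1{30}\|W\|^4-\|W^\#\|^2\qquad\text{and}\qquad|\Gamma_0|^2$$

are rotation invariants of degree four. Harmonic tensors of order four form the real version of the space of binary octavics, whose invariants of degree four form a two-dimensional space [13].

Consider the harmonic parts of $e_1^{\otimes4}+e_2^{\otimes4}+e_3^{\otimes4}$ and of $e_1^{\otimes4}$. Their eigenvalues are proportional to $(3,3,-2,-2,-2)$ and $(6,-4,-4,1,1)$, respectively. Each spans the space of harmonic tensors fixed by its stabilizer, so $W^\#$ is a multiple of $W$ in both cases. The corresponding values of $\|W^\#\|^2/\|W\|^4$ are $1/30$ and $81/3430<1/30$.

At the first tensor, $\Phi=0$, and $\Gamma_0=0$ by cubic symmetry. The invariant $|\Gamma_0|^2$ is not identically zero, since $\Gamma_{33}=0$ for $\operatorname{Re}(e_1+ie_2)^{\otimes4}$. Hence $\Phi$ is a multiple of $|\Gamma_0|^2$. The second tensor shows that the multiple is positive. Thus $\Phi\ge0$, and the inequality follows from $\operatorname{tr}W^3=\langle W^\#,W\rangle$. □

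**Lemma 2.2.** *Suppose $F\le0$. After an invertible linear transformation of $y$, the adjugate $A=\operatorname{adj}M$ is diagonal with trace $3$, and*

$$T=\tfrac35\varrho\,G_I+tG_M+W$$

*with $W$ harmonic. The numbers $x=\|W\|$, $v=|A_0|/\sqrt6$, and $\Delta=\varrho-53/36$ satisfy*

$$x\le0.35,\qquad v\le0.13,\qquad 2.33v^2\le u^2,\qquad 0\le\Delta\le\tfrac12u^2,$$

*where $u\ge0$ is defined by $0.37x^2+u^2=0.0478$.*

*Proof.* **Normalization.** Put $S=T-tG_M$. For symmetric $X$ we have $T(X,X)\ge(\operatorname{tr}MX)^2$ and $G_M(X,X)=(\operatorname{tr}MX)^2-\frac43\operatorname{tr}(A\operatorname{adj}X)$. Hence

$$S(X,X)\ge(1-t)(\operatorname{tr}MX)^2+\tfrac{4t}3\operatorname{tr}(A\operatorname{adj}X). \tag{6}$$

In particular, $S(X,X)$ attains a minimum on $\{X\succ0:\det X=1\}$. Replace $y$ by $X^{1/2}y$ for a minimizer $X$. Stationarity gives $R_S=\varrho I$ with $\varrho>0$, that is, $S=\frac35\varrho G_I+W$. A rotation and a dilation make $A$ diagonal with trace $3$.

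Next,

$$(\det M)^2F=\mathcal C(S)-\tfrac13t^2S(A,A)-\tfrac49t^3\det A .$$

For $M=I$ this follows from (5). It holds in general because every term is multiplied by $(\det L)^4$ under $y\mapsto Ly$.

Let $s_2,s_3$ be the second and third elementary symmetric functions of the eigenvalues of $A$. Then $0\le v<1$ and $s_2=3-3v^2$. Since $|\det A_0|\le2v^3$,

$$s_3=\bar s-\epsilon,\qquad \bar s=1-3v^2+2v^3,\qquad 0\le\epsilon\le4v^3 .$$

Set

$$\omega=W(A_0,A_0),\qquad g=\tfrac3{10}\varrho x^2+\tfrac23\operatorname{tr}W^3 .$$

Then $S(A,A)=\varrho(3+\frac{12}5v^2)+\omega$, and (4) gives $|\omega|\le4.304v^2x$. By Lemma 2.1, the hypothesis $F\le0$ reads

$$\tfrac{12}{25}\varrho^3+g-t^2\varrho\bigl(1+\tfrac45v^2\bigr)-\tfrac13t^2\omega-\tfrac49t^3s_3\le0. \tag{7}$$

**Two constraints.** Taking $X=3I-A$ in (6) gives

$$\bigl(12+\tfrac{12}5v^2\bigr)\varrho+\omega\ \ge\ \frac34\,\frac{(s_2-s_3)^2}{s_3}+\frac{11}3(3+6v^2+s_3).$$

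Because $s_2\ge3\bar s$, the function $s\mapsto(s_2-s)^2/s$ has derivative at most $-8$ on $(0,\bar s]$. Its value at $\bar s$ is $4+4\psi v^2$, where

$$\psi=\frac{3+2v+v^2}{1+2v}\ge\max\{2,\ 3-4v\}.$$

It follows that

$$\bigl(12+\tfrac{12}5v^2\bigr)\varrho+\omega\ge\tfrac{53}3+\beta v^2+\tfrac73\epsilon,\qquad \beta=\max\bigl\{17+\tfrac{22}3v,\ 20-\tfrac{14}3v\bigr\}. \tag{8}$$

The Cauchy–Schwarz inequality gives $T(A,A)\le T(I,A^2)$. Since $G_M(A,A)=5s_3$ and $G_M(I,A^2)=s_2+2s_3$, this becomes

$$\omega\le\tfrac{18}5\varrho v^2+t(s_2-3s_3)=\tfrac{18}5\varrho v^2+t(6v^2-6v^3+3\epsilon). \tag{9}$$

Combine (8) and (9), using $\beta\ge17+\frac{22}3v$ and $\epsilon\le4v^3$. The result is $(12+6v^2)\Delta\ge\frac83v^2+\frac{67}6v^3$. Therefore

$$\Delta\ge\tfrac34v^3,\qquad \varrho\ge\tfrac{53}{36}+\tfrac34v^3\ge2.2v. \tag{10}$$

**A first bound for $x$.** By (7) and (9),

$$\tfrac{12}{25}\varrho^3+g\le t^2\varrho+t^3+v^2(2t^2\varrho-t^3).$$

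Insert $v^2\le\frac1{12}+\frac43v^3\le\frac1{12}+\frac{16}9\Delta$ and expand in powers of $\Delta$. This shows that $0.68\varrho^3$ exceeds the right-hand side by at least $0.02+0.41\Delta+0.01\Delta^2$. Thus

$$g\le0.2\varrho^3. \tag{11}$$

Let $L$ be the operator on traceless symmetric matrices with quadratic form $X\mapsto\operatorname{tr}(A_0X^2)$. Its operator norm is at most $v$. Moreover $\operatorname{tr}L=\operatorname{tr}LW=0$, because $I$, $L$, and $W$ lie in inequivalent irreducible representations of the rotation group. For traceless $X$ we have $\operatorname{adj}X=X^2-\frac12|X|^2I$. Hence (6) implies

$$H=\lambda I+W-\tfrac{11}9L\succeq0,\qquad \lambda=\tfrac25\varrho+\tfrac{11}{18}.$$

The inequality $(\operatorname{tr}HW)^2\le\operatorname{tr}H\cdot\operatorname{tr}HW^2$ now gives

$$\operatorname{tr}W^3\ge\frac{x^4}{5\lambda}-\bigl(\lambda+\tfrac{11}9v\bigr)x^2 .$$

By (10), $\lambda\le0.82\varrho$ and $\lambda+\frac{11}9v\le1.38\varrho$. Put $z=x/\varrho$. Together with Lemma 2.1, we obtain

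$$g/\varrho^3\ge z^2\max\{0.3-0.1218z,\ \ 0.162z^2-0.62\}. \tag{12}$$

The first lower bound exceeds $0.2$ on $[1.1,2.04]$: it is log-concave there and exceeds $0.2$ at both endpoints. The second exceeds $0.2$ for $z\ge2.04$. So (11) forces $z<1.1$, and

$$g\ge0.166\varrho x^2\ge\max\{0.244x^2,\ 0.365vx^2\}. \tag{13}$$

**Conclusion.** Expanding (7) in powers of $\Delta\ge0$, with $s_3\le\bar s$, gives

$$(2.28-0.673v^2)\Delta+2.12\Delta^2+0.037v^2-0.685v^3+g-0.281|\omega|\le0.0478. \tag{14}$$

Multiplying (8) by $0.19$ gives

$$(2.28+0.456v^2)\Delta\ge(0.19\beta-0.672)v^2-0.19|\omega| .$$

Also $2.12\Delta^2-1.129v^2\Delta\ge-0.151v^4$. Therefore

$$(0.19\beta-0.635-0.685v-0.151v^2)v^2+g-2.03v^2x\le0.0478. \tag{15}$$

By (13), $g-2.03v^2x\ge-2.83v^3$. With $\beta\ge17+\frac{22}3v$, inequality (15) yields $v^2(2.59-2.28v)\le0.0478$. The left-hand side is log-concave and exceeds $0.05$ at $v=0.15$ and at $v=1$. Hence $v<0.15$.

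Now use $\beta\ge20-\frac{14}3v$ in (15):

$$(3.165-1.572v-0.151v^2)v^2+g-2.03v^2x\le0.0478. \tag{16}$$

The factor in parentheses is at least $2.925$. By (13), $0.244x^2-0.046x\le0.0478$, so $x<0.55$. Then (16) gives $g\le0.0478$. On the other hand, $g\ge x^2(0.4416-0.1218x)$ by (12). Thus $x<0.35$ and $g\ge0.398x^2$.

Inserting $2.03v^2x\le0.398x^2+2.59v^4$ in (16) gives $v<0.13$. The factor in parentheses is then at least $2.958$, and

$$2.03v^2x\le0.028x^2+36.8v^4\le0.028x^2+0.622v^2 .$$

So (16) implies $0.37x^2+2.33v^2\le0.0478$, which is $2.33v^2\le u^2$.

Finally,

$$0.281|\omega|\le1.21v^2x\le0.028x^2+0.222v^2 .$$

Hence (14) gives $2.268\Delta\le u^2+0.275v^2$, and $\Delta\le u^2/2$. □

**Lemma 2.3.** *Suppose $F\le0$. There are $x,u\ge0$ with $0.37x^2+u^2=0.0478$, and an invertible linear transformation of $y$, after which $\mu=\operatorname{tr}M$ and $q=T(I,I)$ satisfy*

$$M\preceq(1+0.66u)I,\qquad \mu\ge\max\{2.956,\ 3-1.12u^2\},\qquad q\le\bigl(1+\tfrac9{16}u^2\bigr)\mu^2, \tag{17}$$

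*and*

$$\|T\|_*\le\min\{0.39,\ x+0.096\}. \tag{18}$$

*Proof.* Start from Lemma 2.2, and let $a_1,a_2,a_3$ be the diagonal entries of $A$. They satisfy $|a_i-1|\le2v$. Replace $y$ by $A^{1/4}y$, and put $N=A^{1/2}$ and $\alpha=\frac35\varrho\in[0.8833,0.898]$. The new moments are

$$M=\operatorname{adj}N,\qquad T=\alpha G_N+tG_M+W',\qquad W'_{ijkl}=(a_ia_ja_ka_l)^{1/4}W_{ijkl}.$$

The eigenvalues of $M$ are $\sqrt{a_ia_j}\le(a_i+a_j)/2\le1+v\le1+0.66u$, where $i\ne j$.

Write $N=\nu I+X$ with $X$ traceless, and let $\kappa=|X|^2$. Then $0<\nu\le1$, and

$$\kappa\le\sum_i(\sqrt{a_i}-1)^2\le\frac{6v^2}{(1+\sqrt{0.74})^2}\le1.734v^2 .$$

Since $\operatorname{tr}N^2=3$, we have $\mu=3-\frac32\kappa$. This gives both lower bounds for $\mu$.

Next, $G_N(I,I)=5-\kappa$, $G_M(I,I)=\frac13\mu^2+2-2v^2$, and $W'(I,I)=W(X,X)$. Consequently,

$$\begin{aligned}q-\mu^2&=3\Delta-\alpha\kappa-2tv^2+(1-t/3)(9-\mu^2)+W(X,X)\\&\le3\Delta+5.62\kappa-1.833v^2\le3\Delta+7.92v^2\le4.9u^2 .\end{aligned}$$

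Here we used $9-\mu^2\le9\kappa$, (4), and $x\le0.35$. As $\mu^2\ge8.73$, this proves (17).

The traceless part of $M$ is $Z=(X^2)_0-\nu X$, and $|Z|^2\le1.145\kappa$. Also $|\alpha-t\mu/3|\le0.0334$. By (4),

$$\begin{aligned}\|\alpha G_N+tG_M\|_*&\le0.741\bigl(\alpha\kappa+t|Z|^2\bigr)+1.578\,\Bigl|\nu\bigl(\alpha-\tfrac{t\mu}3\bigr)X+\tfrac{t\mu}3(X^2)_0\Bigr|\\&\le2.034\kappa+0.053\sqrt\kappa\le3.53v^2+0.07v .\end{aligned}$$

To estimate $W'$, put $\Gamma_{ii}=\sum_{j,k,l}W_{ijkl}^2$. These three numbers sum to $x^2$. Each is at most $\frac23x^2$, because a row of a traceless symmetric matrix carries at most two thirds of its squared norm. The arithmetic–geometric mean inequality gives

$$\|W'\|^2\le\sum_ia_i^2\Gamma_{ii}\le x^2\max_{i\ne j}\bigl(\tfrac23a_i^2+\tfrac13a_j^2\bigr)\le x^2(1+2.31v+4v^2)\le x^2(1+1.33v)^2 .$$

Therefore

$$\|T\|_*\le x+1.33xv+3.53v^2+0.07v .$$

Since $x\le0.35$ and $v\le0.13$, this is at most $x+v$. By Cauchy–Schwarz, $x+v\le[0.0478(1/0.37+1/2.33)]^{1/2}<0.39$. On the other hand,

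$$1.33xv+3.53v^2\le1.81(0.37x^2+2.33v^2)\le0.0866,\qquad 0.07v\le0.0091 .$$

This proves (18). □

## 3 Averaged Characteristic Polynomials

Let $U\in\mathbb R^{n\times3}$ satisfy $U^TU=I_3$, with $n\ge4$, and define

$$\chi_U(z)=\sum_{|J|=3}\det(U_J)^2\det(zI_3-U_J^TU_J).$$

We need the following facts from [7, Lemmas 2.2 and 3.2]. The polynomial $\chi_U$ has zeros $0<z_1\le z_2\le z_3$, with $\sum_i1/z_i\le2(n-1)$, and some triple satisfies $\sigma_{\min}(U_J)^2\ge z_1$. If $y$ is $\sqrt n$ times a uniformly chosen row of $U$, then

$$n^3\chi_U(z/n)=z^3-Qz^2+Bz-C .$$

**Lemma 3.1.** *If $F>0$, then three distinct values $y_1,y_2,y_3$ of $y$ satisfy $\sum_{j=1}^3y_jy_j^T\succeq tM$.*

*Proof.* Assume first that the probabilities are rational, with common denominator $n\ge4$. List the values of $(nM)^{-1/2}y$, with the corresponding multiplicities, as the rows of $U$. Then $U^TU=I_3$ and $\chi_U(t/n)=-F/n^3<0$.

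We have $z_2>t/n$, since otherwise $\sum_i1/z_i>2n$. The sign of $\chi_U(t/n)$ then gives $z_1>t/n$. The selected rows are linearly independent, so they come from distinct values of $y$, and the assertion follows.

In general, approximate the probabilities by rational ones. The inequality $F>0$ persists by continuity. One triple is selected infinitely often, and we pass to the limit. □

**Proposition 3.2.** *For every $n$ divisible by six, there is $U\in\mathbb R^{n\times3}$ with $U^TU=I_3$ such that the smallest zero of $\chi_U$ is less than $0.911/n$.*

*Proof.* Choose one vector of squared length $3$ on each of the six diagonals of a regular icosahedron, and let $y$ be uniform on these vectors. Distinct diagonals have squared cosine $1/5$. Hence $T(I,I)=9$ and $\|T\|^2=81/5$. By (3), $T=\frac95G_I$, and so $M=I$. Repeat each vector $n/6$ times and divide by $\sqrt n$. For the resulting matrix,

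$$n^3\chi_U(z/n)=z^3-9z^2+\tfrac{108}5z-\tfrac{324}{25}.$$

This is negative at $0$ and positive at $0.911$. □

## 4 Proof of the Three-Column Bound

**Lemma 4.1.** *Let $K$ be a symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $\gamma_1,\gamma_2,\gamma_3\ge0$. If $E=\sum_i(\gamma_i^2-\frac15)^2\le0.02$, then*

$$\lambda_{\min}(K)\ge1-\frac1{\sqrt5}-1.16\sqrt E .$$

*Proof.* The number $1-\lambda_{\min}(K)$ is the largest zero of

$$z^3-(\gamma_1^2+\gamma_2^2+\gamma_3^2)z+2\gamma_1\gamma_2\gamma_3 .$$

Let $m$ be the mean of the $\gamma_i^2$, and write $\sum_i(\gamma_i^2-m)^2=6s^2$ with $s\ge0$. Put $a=m+s$ and $b=m-2s$. Then

$$2\bigl(a-\tfrac15\bigr)^2+\bigl(b-\tfrac15\bigr)^2=E,$$

so $b\ge\frac15-\sqrt{0.02}$ and $a\le0.3$. Since $\prod_i(\gamma_i^2-m)\ge-2s^3$, we have $\prod_i\gamma_i^2\ge a^2b$.

Replacing $(\gamma_i^2)$ by $(a,a,b)$ therefore does not decrease the largest zero. The new cubic is $(z-\sqrt b)(z^2+\sqrt b\,z-2a)$. Its largest zero $\ell$ satisfies $\ell^2+\sqrt b\,\ell=2a$ and $\ell<1$. With $\gamma=1/\sqrt5$,

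$$(\ell-\gamma)(\ell+2\gamma)=2\bigl(a-\tfrac15\bigr)-\ell\,\frac{b-\frac15}{\gamma+\sqrt b}\le\sqrt{2+2.11\ell^2}\,\sqrt E .$$

For $\gamma\le\ell\le1$ we have $2+2.11\ell^2\le1.16^2(\ell+2\gamma)^2$. Indeed, the difference of the two sides is convex and is negative at both endpoints. Hence $\ell\le\gamma+1.16\sqrt E$. □

**Lemma 4.2.** *Suppose that $y$ takes at most six values, all nonzero, and that $F\le0$. Then three of these values satisfy $\sum_jy_jy_j^T\succeq tM$.*

*Proof.* The assertion is invariant under invertible linear transformations, so we may assume (17) and (18). Put $\delta=\|T\|_*\le0.39$.

Write the values as $y_i=\sqrt{r_i}\,\xi_i$ with $|\xi_i|=1$. Let $p_i$ be their probabilities, and set $w_i=p_ir_i^2$ and $\gamma_{ij}=\xi_i^T\xi_j$. If there are fewer than six values, add indices with $w_i=0$. Then

$$T=\sum_iw_i\xi_i^{\otimes4},\qquad \sum_iw_i=q\ge\mu^2\ge8.73 .$$

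**Angles and weights.** We have $\sum_{i,j}w_iw_j\gamma_{ij}^4=\|T\|^2$ and $\sum_{i,j}w_iw_j\gamma_{ij}^2=q^2/3+|V_T|^2$. Using (3) and separating the terms with $i=j$, we obtain

$$2\sum_{i<j}w_iw_j\bigl(\gamma_{ij}^2-\tfrac15\bigr)^2+\tfrac{16}{25}D=\delta^2,\qquad D=\sum_{i=1}^6\bigl(w_i-\tfrac q6\bigr)^2. \tag{19}$$

Thus $\sqrt D\le0.4875$ and $w_{\min}\ge q/6-\sqrt{5D/6}>0$. In particular, all six values are present.

Put $E_0=\sum_{i<j}(\gamma_{ij}^2-\frac15)^2$. By (19), $2w_{\min}^2E_0+\frac{16}{25}D\le\delta^2$. If $E_0>0$, Cauchy–Schwarz gives

$$2.117\le\Bigl(\frac q6\Bigr)^2\le\bigl(w_{\min}+\sqrt{5D/6}\bigr)^2\le\delta^2\Bigl(\frac1{2E_0}+\frac{125}{96}\Bigr).$$

Hence, in all cases,

$$E_0\le\delta^2/3.83<0.04. \tag{20}$$

**Lengths.** Give the index $i$ probability $w_i/q$, and put $\sigma=q/\mu^2-1$. The variable $1/r_i$ has mean $\mu/q$ and variance $\sigma(\mu/q)^2$. Any two indices have total probability at least

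$$\frac13-\frac{\sqrt{4D/3}}q>0.2688>\frac1{1+1.65^2}.$$

By Cantelli's one-sided Chebyshev inequality, at least five indices satisfy

$$\frac1{r_i}\le\frac{1+1.65\sqrt\sigma}{\mu(1+\sigma)} .$$

By (17), $\sqrt\sigma\le\frac34u<0.17$, and the right-hand side increases with $\sigma$ in this range. Also $\mu(1+\frac9{16}u^2)\ge3$. We may therefore fix five indices for which

$$r_i\ge\frac3{1+1.24u}. \tag{21}$$

**Signs.** By (20), no $\gamma_{ij}$ is zero. Call a triple $\{i,j,l\}$ *positive* if $\gamma_{ij}\gamma_{jl}\gamma_{li}>0$. The product of the four triple products in a four-element set is a square. Such a set therefore contains an even number of positive triples.

Suppose that it contains none. After changing signs of the vectors, all six of its inner products are negative. The squared length of the sum of the four vectors is nonnegative, so $\sum|\gamma_{ij}|\le2$ over these six pairs. Now $(s^2-\frac15)^2\ge0.04-0.098s$ for $s\ge0$. This gives $E_0\ge0.044$, contrary to (20). Thus every four-element set contains at least two positive triples.

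On the five indices in (21), form the graph whose edges are the complements of the positive triples. Every vertex has degree at least two, so the graph has two disjoint edges. The corresponding positive triples have only one index in common. One of them, say $J$, therefore satisfies

$$E=\sum_{\{i,j\}\subset J}\bigl(\gamma_{ij}^2-\tfrac15\bigr)^2\le\frac{E_0}2\le\frac{\delta^2}{7.66}<0.02 .$$

**The selected triple.** After sign changes, the Gram matrix $K$ of the vectors $\xi_j$, $j\in J$, has positive entries. Lemma 4.1 and (18) give

$$3\lambda_{\min}(K)\ge1.658-1.26\delta\ge1.537-1.26x .$$

Since $u<0.219$,

$$t(1+0.66u)(1+1.24u)\le0.917+1.91u .$$

Finally, Cauchy–Schwarz gives

$$1.26x+1.91u\le\Bigl[0.0478\Bigl(\frac{1.26^2}{0.37}+1.91^2\Bigr)\Bigr]^{1/2}<0.62=1.537-0.917 .$$

Thus $3\lambda_{\min}(K)\ge t(1+0.66u)(1+1.24u)$. By (21) and (17),

$$\sum_{j\in J}y_jy_j^T\succeq\frac{3\lambda_{\min}(K)}{1+1.24u}\,I\succeq t(1+0.66u)I\succeq tM. \qquad\square$$

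*Proof of Theorem 1.1.* Among all $p'\ge0$ with $\sum_ip_i'y_iy_i^T=M$, minimize $s=\sum_ip_i'$. This linear program has six equality constraints, and its value is at most one. It has an optimal solution supported on at most six indices, and the corresponding vectors are nonzero.

Let $y$ take the value $y_i$ with probability $p_i'/s$. Its second moment is $M/s\succeq M$. Lemma 3.1 proves (1) if $F>0$, and Lemma 4.2 proves it if $F\le0$.

For (2), take $p_i=1/n$ and let $y_i^T$ be $\sqrt n$ times the $i$th row of $U$. □

*Proof of the comparisons.* For $n=6+m$ with $m\ge0$,

$$144n^2\,h_n\Bigl(\frac{11}{12n}\Bigr)=-107m^3-1171m^2-3750m-2488<0 .$$

Hence $\tau_n<11/(12n)$. For six rows, $\alpha_6<3/20<11/72$. □

## 5 Matrices with at Most $k+3$ Row Directions

The passage to the orthogonal complement below is that of [7, Section 5], with Theorem 1.1 in place of the two-column theorem.

*Proof of Theorem 1.2.* By [7, Theorem 1.2], we may assume that there are exactly $k+3$ lines. For the $j$th line, choose a vector $g_j$ on it whose squared length is the sum of the squared lengths of the rows on that line. A longest such row is $\pm\sqrt{c_j}\,g_j^T$, where $1/c_j$ is at most the number of rows on the line. Hence $\sum_j1/c_j\le n$.

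The matrix $G$ with rows $g_j^T$ has orthonormal columns. Complete it to an orthogonal matrix $[G\ Z]$, and let $z_j^T$ be the rows of $Z\in\mathbb R^{(k+3)\times3}$. Put $\theta=11/(12n)$, so that $\theta<c_j$ for all $j$, and define

$$b_j=\frac\theta{c_j-\theta},\qquad y_j=\sqrt{1+b_j}\,z_j,\qquad p_j=\frac1{nc_j}.$$

Then $\sum_jp_j\le1$ and $\frac{11}{12}\sum_jp_jy_jy_j^T=\sum_jb_jz_jz_j^T\succ0$. Theorem 1.1 gives a triple $J'$ with

$$\sum_{j\in J'}(1+b_j)z_jz_j^T\succeq\sum_jb_jz_jz_j^T .$$

Let $J$ be its complement. Since $\sum_jz_jz_j^T=I_3$, we obtain $\sum_{j\in J}(1+b_j)z_jz_j^T\preceq I_3$. Equivalently, $Z_JZ_J^T\preceq\operatorname{diag}(1-\theta/c_j)_{j\in J}$. Therefore

$$G_JG_J^T=I_k-Z_JZ_J^T\succeq\operatorname{diag}(\theta/c_j)_{j\in J}.$$

The longest rows on the lines indexed by $J$ thus have a Gram matrix $\succeq\theta I_k$. □

We finish with a case in which the conjectured constant holds for three columns. We use the weighted two-column theorem [4, Theorem 1.1; 7, Lemma 5.1]: if $y_j\in\mathbb R^2$, $p_j>0$, $\sum_jp_j\le1$, and $\sum_jp_jy_jy_j^T=I_2$, then $y_jy_j^T+y_ly_l^T\succeq I_2$ for some $j\ne l$.

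**Proposition 5.1.** *Let $n\ge4$, and let $U\in\mathbb R^{n\times3}$ satisfy $U^TU=I_3$. Every row of squared length at least $(2n+1)/(3n)$ belongs to a triple $J$ with $\sigma_{\min}(U_J)^2\ge1/n$.*

*Proof.* After reordering the rows and rotating, the first row of $\sqrt n\,U$ is $(\sqrt r,0,0)$ with $3r\ge2n+1$. Write the other rows as $(a_j,b_j^T)$ with $b_j\in\mathbb R^2$, and put $c_j=1+2a_j^2/(r-1)$. Then

$$\sum_{j>1}b_jb_j^T=nI_2,\qquad \sum_{j>1}c_j=n-1+\frac{2(n-r)}{r-1}\le n .$$

Apply the two-column theorem to the vectors $b_j/\sqrt{c_j}$ with weights $c_j/n$. It gives indices $j,l$ such that the Gram matrix $K$ of $b_j,b_l$ satisfies $K\succeq\operatorname{diag}(c_j,c_l)$.

Let $J=\{1,j,l\}$ and $a=(a_j,a_l)^T$. The Schur complement of the first diagonal entry of $nU_JU_J^T-I_3$ is

$$K-I_2-\frac{aa^T}{r-1}.$$

It is positive semidefinite because $aa^T\preceq2\operatorname{diag}(a_j^2,a_l^2)$. □

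The value $1/n$ in Proposition 5.1 is attained. For $k=3$, the extremal matrix of [7, Proposition 5.2] has three rows of squared length exactly $(2n+1)/(3n)$.
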